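# What Exact Forward Passes Can Reveal: Lower Bounds for Kronecker Low-Rank Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds in the curvature model of LOREN, a zeroth-order (ZO) optimizer that approximates the Hessian of an $m\times n$ layer by $I_m\otimes(\rho I_n+aa^\top)$. The bounds concern quadratic losses with Gaussian parameters or data. They allow exact real loss values, arbitrary query points and unlimited computation. We show that: (i) $K$ quadratic queries to an $N$-dimensional Gaussian vector, made in $R$ adaptive rounds, carry $O(RK\log(N+K))$ nats about a noisy copy of it; (ii) for every $m$, reaching constant correlation with $a$ takes $\Omega(n/(R\log n))$ forward passes, and hence $\Omega(\sqrt{n/\log n})$ under full adaptivity, while $2n$ suffice; and (iii) on Gaussian least squares with batch size $b\le n$ and $2\le K\le n$ passes per minibatch, no algorithm improves the worst-case error of projected SGD with LOREN's gradient estimator by more than a factor $O(1+RK\log(m+n)/b)$, once that error is nontrivial. The gap between $\sqrt n$ and $n$ for unrestricted adaptive algorithms remains open.

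## 1 Introduction

ZO methods fine-tune large models from loss values alone [2]. Seung, Lee and Ko [1] add curvature information cheaply. Their optimizer, LOREN, shares one vector $a\in\mathbb R^n$ among all $m$ rows of a layer. It learns $a$ and the weights from the same $K$ forward passes per minibatch, using a REINFORCE leave-one-out (RLOO) estimator.

We ask how much better any algorithm could do when this curvature model is exactly right. Two features make the question difficult. First, sharing makes a pass more powerful. With one row, a pass returns the square of a linear function of $a$. With $m\ge n$ rows, it returns an arbitrary positive semidefinite form $a^\top X^\top Xa$. Simulating it by $m$ linear measurements gives a lower bound of order $n/m$, which is empty for a square layer.

Second, an exact answer can contain unboundedly many bits, and nonlinear measurements can use them. With arbitrary continuous measurements, $O(\log n)$ adaptive queries recover a vector to any accuracy [10]. For a smooth convex loss whose Hessian is merely *bounded* by LOREN's model, three passes already give constant correlation with $a$ (Proposition 3.2).

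In this paper, we rule out such shortcuts for quadratic losses. The argument has three ingredients:

(i) We compare the law of the answers with a reference density, built from the smallest Jacobian on each level set of the queries.

(ii) We express the mass of that density as a symplectic volume, which removes all dependence on the size and conditioning of the queries.

(iii) We bound this volume by counting solutions of a polynomial system in $O(K)$ Lagrange multipliers.

Our contributions are the following.

- **An information inequality** for exact adaptive quadratic queries to a Gaussian vector (Theorem 4.2).
- **The query complexity of low-rank curvature** (Theorem 4.3). The bound is tight up to logarithms for polylogarithmically many rounds. At rank one, it is also tight up to logarithms for fully adaptive Gaussian perturbation methods of polynomial dynamic range. For unrestricted algorithms on square layers, it is the first bound polynomial in $n$ that we know of.
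- **Minimax rates for learning weights and curvature from Gaussian minibatches** (Theorem 4.4). For constant $K$ and $b\le n$, both are tight up to one logarithm.

## 2 Related Work

The problem connects ZO complexity, adaptive sensing and real algebraic geometry.

**Multi-Point ZO Optimization.** Duchi et al. [3] prove multi-point lower bounds using linear losses with unstructured gradients. Lin, Song and Xu [4] and Kaya and Hashemi [5] compute the error of particular linear estimators, and Allen et al. [6] recover low-rank gradients by matrix sensing. Dorn et al. [7] treat exact values of quadratics by restricting a Wishart density to affine slices. Our instances are losses of a linear layer, whose low-rank Gram matrices have no density to restrict.

**Adaptive Sensing.** Mondelli and Montanari [8] determine weak-recovery thresholds for non-adaptive Gaussian measurements. Kacham and Woodruff [9] bound the rounds needed for adaptive low-rank recovery under additive noise. Krieg, Novak and Ullrich [10] give the continuous-measurement algorithm mentioned above. An $n^2$ sample cost is known in noisy bandit phase retrieval [11], and Barnes, Han and Özgür [12] bound the Fisher information in finitely many bits. We assume neither measurement noise nor finite precision.

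**Systems of Few Quadrics.** Bounding near-critical values through a low-complexity section goes back to Yomdin [13] and to the talweg method of D'Acunto and Kurdyka [14]. Barvinok [15] and Grigoriev and Pasechnik [16] show that $K$ quadrics in $d$ variables have complexity $d^{O(K)}$, and we borrow the elimination by multipliers from [16]. Our addition is the symplectic formulation, which treats a whole round at once, and its conversion into an information bound.

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Matrices are vectorized by rows, $m\wedge n=\min(m,n)$, and $n\ge2$. A standard Gaussian array has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive universal constants that may change between lines.

### 3.2 Forward Passes as Quadratic Queries

**Definition 3.1 (Protocol).** A $(K,R)$-protocol accesses $z\in\mathbb R^N$ in $R$ rounds of fixed positive sizes that sum to $K$. In each round it chooses polynomials of degree at most two and receives their exact values at $z$. Its choices and output are Borel functions of earlier answers and an independent seed. Full adaptivity is the case $R=K$.

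For known $\rho>0$ and unknown $A\in\mathbb R^{n\times r}$, consider
$$f_A(X)=\tfrac\rho2\|X\|^2+\tfrac12\|XA\|^2,\qquad X\in\mathbb R^{m\times n}.$$
Its Hessian is $I_m\otimes(\rho I_n+AA^\top)$, which is LOREN's model when $r=1$ and $A=a$. Each forward pass is a quadratic query to $A$.

Smoothness and convexity alone do not imply a lower bound.

**Proposition 3.2.** Let $m=n$, let $a$ be standard Gaussian, and let
$$f(X)=\tfrac\rho2\|X\|^2+\sum_{i}\sqrt{1+(Xa)_i^2}.$$
Then $\rho I\preceq\nabla^2f\preceq I_m\otimes(\rho I_n+aa^\top)$. Three non-adaptive values of $f$ yield a unit vector $v$ with $\mathbb E\langle v,a\rangle^2\ge n/2$.

## 4 Methods

This section states the results. The proofs are in the appendix.

### 4.1 A Volume Bound for Answers

In the next lemma, $F_0=0$ represents earlier answers and $F_1$ is the current round.

**Lemma 4.1.** Let $F=(F_0,F_1):\mathbb R^d\to\mathbb R^k\times\mathbb R^j$ have components of degree at most two, where $d\ge2$, $j\ge1$ and $k+j\le K$. Suppose that $DF$ has full row rank everywhere. Let $\Pi(x)$ be the orthogonal projection onto $\ker DF_0(x)$, and put $J_1=\det(DF_1\,\Pi\,DF_1^\top)^{1/2}$. Then, with $\sup\emptyset=0$,
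$$\int_{\mathbb R^j}\sup\left\{\frac{e^{-\|x\|^2}}{J_1(x)}:\ F_0(x)=0,\ F_1(x)=y\right\}dy\le d^{CK}.$$

The bound is independent of the coefficients of $F$, and its exponent is independent of $d$.

### 4.2 The Information in Exact Queries

An exact answer has infinite mutual information with $z$ itself, so we measure information about a noisy copy.

**Theorem 4.2.** Let $z=(z'+z'')/\sqrt2$, where $z',z''\in\mathbb R^N$ are independent and standard Gaussian. Let $Y$ be the answers of a $(K,R)$-protocol on $z$.

(a) For every value of the seed, $I(z';Y)\le CRK\log(N+K)$.

(b) If the protocol outputs $P\in\mathbb R^{s\times N}$ with $\|P\|_{\rm op}\le1$, then
$$\big(\mathbb E\|Pz\|^4\big)^{1/2}\le C\big(s+RK\log(N+K)\big).$$

### 4.3 Query Complexity of Low-Rank Curvature

**Theorem 4.3.** Let $A\in\mathbb R^{n\times r}$ be standard Gaussian, with $r\le n$ and $m$ arbitrary. An algorithm evaluates $f_A$ at $K$ points and outputs $Q\in\mathbb R^{n\times r}$ with orthonormal columns.

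(a) If it uses $R$ rounds, then $\mathbb E\|Q^\top A\|^2\le C\big(r^2+RK\log(nr+K)\big)$.

(b) Let $r=1$. Suppose that the $k$th point is $\epsilon_k(\bar X_k+U_kS_k)$, where $U_k$ is a fresh standard Gaussian matrix, $\epsilon_k>0$, $\|\bar X_k\|\le\kappa$ and $I\preceq S_k\preceq\kappa I$. The parameters $\epsilon_k,\bar X_k,S_k$ may depend on the entire past. Then $\mathbb E\|Q^\top A\|^2\le CK\log(2\kappa mn)$.

(c) One round of at most $2nr$ passes recovers the range of $A$ almost surely.

Since $\mathbb E\|A\|^2=nr$, capturing a fraction $\gamma$ of the curvature when $r\le c\gamma n$ requires
$$K\ge\frac{c\gamma nr}{R\log n},\qquad\text{and in all cases}\qquad K\ge c\sqrt{\frac{\gamma nr}{\log n}}.$$

### 4.4 Minimax Analysis

The algorithm now receives $T$ fresh minibatches of size $b$, one after another. It evaluates each minibatch loss $\ell$ at $K$ arbitrary points in $R$ rounds and may remember all answers. We consider two problems.

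- **Weights.** The data are $y_i=X_*v_i+w_i$, with independent standard Gaussian $v_i\in\mathbb R^n$ and $w_i\in\mathbb R^m$, and $\|X_*\|_{\rm op}\le\frac12$. The loss is $\ell(X)=\frac1{2b}\sum_i\|Xv_i-y_i\|^2$.
- **Curvature.** The data are $h_i\sim\mathcal N(0,I_n+aa^\top)$, with $\|a-e_1\|\le\frac12$. The loss is $\ell(X)=\frac1{2b}\sum_i\|Xh_i\|^2$. Its expected Hessian is LOREN's model with $\rho=1$.

Let $\mathcal R_X$ and $\mathcal R_a$ be the minimax values of $\mathbb E\|\hat X-X_*\|^2$ and $\mathbb E\|\hat a-a\|^2$.

**Theorem 4.4.** For $1\le b\le n$, $2\le K\le n$ and every $T\ge1$,
$$c\min\Big\{m\wedge n,\frac{m^2n^2}{TK\,(b+RK\log(m+n))}\Big\}\le\mathcal R_X\le C\min\Big\{m\wedge n,\frac{m^2n^2}{TKb}\Big\},$$
$$c\min\Big\{1,\frac{n^2}{TKb\,R\log n}\Big\}\le\mathcal R_a\le C\min\Big\{1,\frac{n^2}{TKb}\Big\}.$$
The upper bounds use one round per minibatch. Projected SGD with isotropic RLOO and a sufficiently small smoothing radius has error at most $Cm^2n^2/(TKb)$. If $b=1$ and $6\le K\le m\wedge n$, then also $\mathcal R_X\le Cm^2n^2/(TK^2)$.

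## 5 Comparison with LOREN

**At constant $K$, sharing across rows saves at most a logarithm.** The upper bound on $\mathcal R_a$ perturbs a single row, and the lower bound holds for every $m$. Learning the $n$ curvature parameters to small constant error therefore takes $\tilde\Theta(n^2)$ examples. In the noiseless problem, Theorem 4.3(b) covers LOREN's sampler with any update rule for its mean and covariance. It gives $\Omega(n/\log n)$ passes when $m$ and $\kappa$ are polynomial in $n$.

**With perfect curvature, RLOO is close to optimal.** Suppose that the inputs have known covariance $\Sigma=\rho I+aa^\top$. The substitution $X\mapsto X\Sigma^{1/2}$ turns LOREN's update, with $a$ fixed and no momentum, into isotropic RLOO. It also turns excess risk into half the squared error. Theorem 4.4 then leaves a factor $O(1+RK\log(m+n)/b)$ for improvement. The last assertion of the theorem shows that a term growing with $K$ is necessary when $b=1$.

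## 6 Conclusions

In LOREN's quadratic model with Gaussian data, an exact forward pass is worth at most order $R\log(N+K)$ nats on average. This determines the cost of learning curvature up to logarithms for few rounds, and the sample complexity up to one logarithm for a constant number of passes per minibatch. We have not removed the factor $R$. The unrestricted noiseless complexity at rank one thus lies between $\Omega(\sqrt{n/\log n})$ and $2n$.

## References

[1] H. Seung, J. Lee, H. Ko. Low-rank curvature for zeroth-order optimization in LLM fine-tuning. arXiv:2511.07971.

[2] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[3] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization. IEEE Trans. Inf. Theory, 2015.

[4] W. Lin, Q. Song, H. Xu. The multi-query paradox in zeroth-order optimization. arXiv:2509.15552.

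[5] E. Kaya, A. Hashemi. EGGROLL, unrolled. arXiv:2609.10980.

[6] S. Allen et al. Gradient-free optimization for matrix functions. arXiv:2609.03170.

[7] Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.

[8] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math., 2019.

[9] P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

[10] D. Krieg, E. Novak, M. Ullrich. How many continuous measurements are needed to learn a vector? Preprint, 2024.

[11] T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.

[12] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[13] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. Math. Ann., 1983.

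[14] D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. Bull. London Math. Soc., 2006.

[15] A. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. Math. Z., 1997.

[16] D. Grigoriev, D. Pasechnik. Polynomial-time computing over quadratic maps I. Comput. Complexity, 2005.

[17] J. Milnor. On the Betti numbers of real varieties. Proc. AMS, 1964.

[18] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.

[19] R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.

[20] S. Goreinov, E. Tyrtyshnikov, N. Zamarashkin. A theory of pseudoskeleton approximations. Linear Algebra Appl., 1997.

# Appendix

## A Proof of Lemma 4.1

We use Milnor's theorem [17]: a subset of $\mathbb R^p$ defined by any number of polynomial equations of degree at most $D$ has at most $D(2D-1)^{p-1}$ connected components. In particular, this bounds its number of isolated points.

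**Reduction to a volume.** For $\lambda\in\mathbb R^j$, put $\xi(x,\lambda)=\Pi(x)DF_1(x)^\top\lambda$ and
$$\Omega_u=\{(F_1(x),\lambda):F_0(x)=0,\ \|x\|^2+\|\xi(x,\lambda)\|^2\le u\}\subset\mathbb R^{2j}.$$
Since $\int e^{-\|\xi(x,\lambda)\|^2}d\lambda=\pi^{j/2}/J_1(x)$, the layer-cake formula bounds the integral in the lemma by $\int_0^\infty e^{-u}\operatorname{vol}(\Omega_u)\,du$.

Replacing $F$ by $F(\sqrt u\,\cdot)$ and $\lambda$ by $\lambda/u$ shows that $\operatorname{vol}(\Omega_u)$ is $u^j$ times the volume of $\Omega_1$ for the rescaled map. As $j!\le d^K$, it suffices to prove $\operatorname{vol}(\Omega_1)\le d^{CK}$ for every admissible $F$.

**Critical point equations.** For $\Lambda\in\mathbb R^{k+j}$, write $DF(x)^\top\Lambda=B_\Lambda x+c_\Lambda$. Here $B_\Lambda$ is symmetric, and $B_\Lambda,c_\Lambda$ are linear in $\Lambda$. On $\{F_0=0\}$ we have $\xi=B_\Lambda x+c_\Lambda$ with $\Lambda=(\nu,\lambda)$, where $\nu$ is the unique solution of the second equation in
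$$F_0(x)=0,\qquad DF_0(x)(B_\Lambda x+c_\Lambda)=0.\tag{1}$$
Thus the triples $(x,\Lambda,\mu)$ satisfying (1), with $\mu\in\mathbb R^{k+j}$ free, form a smooth manifold $\mathcal M$ of dimension $(d-k)+j+(k+j)=d+2j$.

Fix $t\in[1,2]$ and $g\in\mathbb R^d$ with $\|g\|\le1$. For $(y,\lambda)\in\Omega_1$, minimize
$$\tfrac t2\|x\|^2-\langle g,x\rangle+\tfrac12\|\xi(x,\lambda)\|^2\quad\text{subject to}\quad F(x)=(0,y).$$
The minimum is attained and is at most $2$. A minimizer therefore satisfies $(\|x\|-1)^2+\|\xi\|^2\le5$, so $\|x\|,\|\xi\|<4$.

By the second equation in (1), differentiating through $\nu$ contributes nothing, and $\nabla_x\frac12\|\xi\|^2=B_\Lambda\xi$. Since $DF$ has full row rank, there is a multiplier $\mu$ with
$$g=Hx+B_\Lambda c_\Lambda+c_\mu,\qquad H:=tI+B_\Lambda^2+B_\mu.\tag{2}$$

**Choice of $t$ and $g$.** At each point of $\mathcal M$, only finitely many $t$ make $H$ singular. By Fubini's theorem, we may fix $t$ so that $\{\det H=0\}$ is null in $\mathcal M$.

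Let $G:\mathcal M\to\mathbb R^d$ be the expression for $g$ in (2). The smooth map $(G,F_1,\lambda)$ goes between spaces of equal dimension, so it sends this null set to a null set. By the theorems of Fubini and Sard, we may fix a regular value $g$ of $G$ in the unit ball such that the singular points of $G^{-1}(g)$ account for a null set of pairs $(y,\lambda)$. Then
$$\mathcal T=\{(x,\Lambda,\mu)\in\mathcal M:G=g,\ \det H\ne0,\ \|x\|<4,\ \|\xi\|<4\}$$
is a $2j$-dimensional manifold. Its image under $(y,\lambda)=(F_1(x),\lambda)$ contains almost all of $\Omega_1$.

**The symplectic identity.** On $\mathcal M$ we have $\xi=DF^\top\Lambda$ and $dF_0=0$, so
$$\sum_{i\le d}\xi_i\,dx_i=\sum_{l\le j}\lambda_l\,dy_l.$$
Take the exterior derivative and then the $j$th exterior power:
$$\bigwedge_{l\le j}(d\lambda_l\wedge dy_l)=\sum_{S\subset[d],\,|S|=j}\ \bigwedge_{i\in S}(d\xi_i\wedge dx_i).$$
Integrate absolute values over $\mathcal T$ and apply the area formula on both sides. This gives
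$$\operatorname{vol}(\Omega_1)\le\sum_{|S|=j}\int_{[-4,4]^{2j}}n_S(w)\,dw,$$
where $n_S(w)$ counts the points of $\mathcal T$ at which the map $(x_S,\xi_S)$ equals $w$ and is a local diffeomorphism.

**Counting.** These points are isolated solutions of (1), (2) and $(x_S,\xi_S)=w$. Introduce $\tau$ by the equation $\tau\det H=1$, and substitute
$$x=\tau\operatorname{adj}(H)\,(g-B_\Lambda c_\Lambda-c_\mu).$$
This is a polynomial of degree at most $2d+1$ in $(\Lambda,\mu,\tau)$. The solution set with $\det H\neq0$ is thereby homeomorphic to an algebraic set in at most $2K+1$ variables, with equations of degree at most $4d+3\le7d$. Milnor's theorem gives $n_S\le(14d)^{2K+1}$. Hence
$$\operatorname{vol}(\Omega_1)\le\binom dj\,8^{2j}(14d)^{2K+1}\le d^{CK}.\qquad\square$$

## B Proof of Theorem 4.2

Fix the seed. We first add $\sigma w_k$ to the $k$th answer, where $\sigma>0$ and $w\sim\mathcal N(0,I_K/2)$ is independent. No bound below depends on $\sigma$.

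Put $x=(z,w)\in\mathbb R^d$, with $d=N+K$. For $y\in\mathbb R^K$, let $q_y$ be the queries issued along the transcript $y$, and set
$$F_y(x)=q_y(z)+\sigma w,\qquad \mathcal V_y=\{F_y=y\},\qquad J=\det(DF_yDF_y^\top)^{1/2}.$$
The matrix $DF_y$ has full row rank everywhere, and $Y=y$ exactly when $x\in\mathcal V_y$.

**Upper bound on the likelihood.** Given $z'$, the vector $x$ has a Gaussian density $\phi$ with covariance $I/2$. Each one-dimensional factor of $\phi$ is at most $1$. Changing variables one answer at a time, $(z,Y)$ has conditional density $\sigma^{-K}\phi\big(z,(y-q_y(z))/\sigma\big)$. The graph $\mathcal V_y$ has area element $\sigma^{-K}J\,dz$. Writing $p(y\mid z')$ for the conditional density of $Y$, we obtain
$$\mathbb E\big[p(Y\mid z')\,J\,\big|\,z'\big]=\int p(y\mid z')\int_{\mathcal V_y}\phi\,d\mathcal H^N\,dy.$$

By the Cauchy–Binet formula, the area element is at most the sum of the absolute Jacobians of the $\binom dK$ projections onto $N$ coordinates. A fiber of such a projection is defined by quadratic equations in $K$ variables, so it has at most $3^K$ isolated points. Apply the area formula and bound the $K$ omitted factors of $\phi$ by $1$. The inner integral is then at most $(3d)^K$, so
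$$\mathbb E[p(Y\mid z')\,J]\le(3d)^K.\tag{3}$$

**The reference density.** Gram–Schmidt gives $J=\prod_{i\le R}J_i$, where $J_i$ is the Jacobian of Lemma 4.1 for round $i$ relative to the earlier rounds. Let $j_i$ be the size of round $i$, and let $\beta=\sqrt{2dR}$. Lemma 4.1, applied in the variable $x/\beta$, shows that
$$\bar p_i=d^{-CK}\beta^{-j_i}\sup_x\frac{e^{-\|x\|^2/\beta^2}}{J_i(x)}$$
has integral at most $1$ over the answers of round $i$. The supremum is over all $x$ consistent with the first $i$ rounds. It is Borel in the answers and query coefficients, since its strict superlevel sets are projections of $\sigma$-compact sets.

Thus $\bar p=\prod_i\bar p_i$ is a sub-probability density. The true $x$ is admissible in every supremum, and $\beta\le d^2$, so
$$\bar p(Y)\ge d^{-CRK}e^{-\|x\|^2/(2d)}/J.$$
With $\mathcal L=p(Y\mid z')/\bar p(Y)$, inequality (3) yields
$$\mathbb E\big[\mathcal L\,e^{-\|x\|^2/(2d)}\big]\le d^{CRK}.\tag{4}$$

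**Consequences.** We have $I(z';Y)\le\mathbb E\log\mathcal L$. Jensen's inequality and (4) now give (a).

For (b), let $\Phi=2^{-s/2}e^{\|Pz'\|^2/4}$. For each fixed $P$, its expectation over $z'$ is at most $1$. Hence $\mathbb E[\Phi/\mathcal L]\le1$. Also $\mathbb Ee^{\|x\|^2/(2d)}\le(1-1/d)^{-d/2}\le2$. Hölder's inequality, applied to these two bounds and (4), gives $\mathbb E\Phi^{1/3}\le d^{CRK}$.

The same holds for $z''$. Since $\|Pz\|^2\le\|Pz'\|^2+\|Pz''\|^2$, Cauchy–Schwarz gives
$$\mathbb Ee^{\|Pz\|^2/24}\le2^{s/6}d^{CRK}.$$
Markov's inequality and integration of the tail prove (b).

**Removing the noise.** Apply Lusin's theorem to each query map and to the output map, under the law of its argument in the exact protocol. Extend the continuous restrictions by Tietze's theorem, and project the output onto the operator-norm ball. For any $\varepsilon>0$, this gives a continuous protocol with the same answers and output with probability at least $1-\varepsilon$.

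For a continuous protocol, the noisy answers and output converge to the exact ones as $\sigma\to0$. So $(Y,P)$ is a limit in probability of the answers and outputs of noisy $(K,R)$-protocols. Lower semicontinuity of mutual information preserves (a), and Fatou's lemma preserves (b). $\square$

## C Noiseless Curvature

### C.1 Proof of Proposition 3.2

The Hessian bounds hold because $t\mapsto\sqrt{1+t^2}$ has second derivative in $(0,1]$. Subtract the known ridge term from each answer. The query $e_1e_1^\top$ reveals $|a_1|$. With $u_i=2^{-i}$, the difference of the answers at $\tau I+ue_1^\top$ and $\tau I$ tends almost surely to
$$a_1\sum_i2^{-i}\operatorname{sign}(a_i)\qquad\text{as }\tau\to\infty.$$
Distinct sign vectors give distinct sums. Dividing by $|a_1|$ and rounding therefore recovers $v=\pm\operatorname{sign}(a)/\sqrt n$ with probability tending to one. By dominated convergence, $\mathbb E\langle v,a\rangle^2$ tends to $\mathbb E\|a\|_1^2/n\ge2n/\pi>n/2$. $\square$

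### C.2 Proof of Theorem 4.3

For (a), apply Theorem 4.2(b) to the contraction $A\mapsto Q^\top A$, with $N=nr$ and $s=r^2$.

For (c), single-row queries $e_i^\top$ and $(e_i+e_l)^\top$, for $i\le n$ and $l\le r$, reveal the first $r$ columns of $AA^\top$. These span the range of $A$ almost surely.

For (b), we may assume $K<n$. After subtracting the ridge term and rescaling, the answers are $\|X_kz\|^2$, where $z=A$ and $X_k=\bar X_k+U_kS_k$. Fix all of the seed except $U=(U_k)_k$, and add noise with $\sigma\le1$ as in Appendix B.

Take $\bar p(y)=\prod_k1/(\pi(1+y_k^2))$. Since $\mathbb E|Y_k|\le C\kappa^2mn^2$, we have $-\mathbb E\log\bar p(Y)\le CK\log(2\kappa mn)$. Applying (3) conditionally on $U$ gives
$$I(z';Y\mid U)\le CK\log(2\kappa mn)-\sum_k\mathbb E\log J_k,$$
where $J_k$ is the distance from the $k$th gradient to the span of the earlier ones.

Choose a unit vector $e$ orthogonal to $X_i^\top X_iz$ for all $i<k$, measurably in $z$ and the past. Then $J_k\ge2|h|$, where $h=\langle X_ke,X_kz\rangle$. Given $z$ and the past, $h$ is a quadratic polynomial in $U_k$. Its second Hermite component has variance
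$$m\big(\|S_ke\|^2\|S_kz\|^2+\langle S_ke,S_kz\rangle^2\big)\ge\|z\|^2.$$
The Carbery–Wright inequality [18] states that a Gaussian quadratic polynomial satisfies $\Pr(|h|\le t(\mathbb Eh^2)^{1/2})\le C\sqrt t$. It follows that $\mathbb E\log J_k\ge\mathbb E\log\|z\|-C\ge-C$.

The Donsker–Varadhan inequality gives $\mathbb E(Q^\top z')^2\le4I(z';Y\mid U)+2\log2$, and the same holds for $z''$. This proves (b) for noisy answers. The last step of Appendix B removes the noise. It applies to the maps $(U_{<k},Y_{<k})\mapsto(\bar X_k,S_k)$, because their constraint sets are closed and convex. $\square$

## D Proof of Theorem 4.4

In both problems, a minibatch has the form $Z=\Theta V+W$. Here $\Theta\in\mathbb R^{d_1\times d_2}$, and $V\in\mathbb R^{d_2\times b}$ and $W\in\mathbb R^{d_1\times b}$ are independent standard Gaussian matrices. For weights, $\Theta=X_*$. For curvature, $\Theta=a$, $d_2=1$ and $V$ is latent. The parameter set is $\|\Theta-\Theta_0\|_{\rm op}\le\frac12$, with $\Theta_0=0$ or $e_1$. Every loss value is a function of $(Z,V)$, and for fixed $\Theta$ it is quadratic in $(V,W)$.

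### D.1 Bound on the Score

Fix $\Theta$, the seed and the past. Let $Y$ be the answers on the current minibatch, and put $M=\mathbb E[WV^\top\mid Y]$. We show that $\mathbb E\|M\|^2\le\mathcal J$, where
$$\mathcal J=CK\big(b+RK\log(m+n)\big)\ \text{ for weights},\qquad \mathcal J=CbRK\log n\ \text{ for curvature}.\tag{5}$$

**Weights.** Given $V$ and $\|W\|$, the matrix $W$ is uniform on a sphere, and each answer is affine in $W$. Orthonormalize the queried directions. By induction, the unmeasured component of $W$ remains uniform on a sphere in their orthogonal complement. Therefore $\hat W=\mathbb E[W\mid V,\|W\|,Y]$ is the measured component.

Pad the directions to exactly $K\wedge mb$. By rotational invariance, the resulting coordinates have the law of that many fixed coordinates of $W$. Hence $\alpha=\mathbb E[\|\hat W\|^2\mid Y]$ satisfies $\mathbb E\alpha^2\le K(K+2)$.

Let $\beta$ be the largest eigenvalue of $\mathbb E[VV^\top\mid Y]$, with a measurable unit eigenvector $v$. Theorem 4.2(b), applied to $(V,W)\mapsto V^\top v\in\mathbb R^b$, gives $(\mathbb E\beta^2)^{1/2}\le C(b+RK\log(m+n))$. Finally,
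$$\|M\|^2=\mathbb E[\langle MV,\hat W\rangle\mid Y]\le\|M\|\sqrt{\alpha\beta}.$$
So $\mathbb E\|M\|^2\le(\mathbb E\alpha^2\,\mathbb E\beta^2)^{1/2}$, as claimed.

**Curvature.** Let $\hat W=\mathbb E[W\mid V,Y]$. Conditionally on $V$, apply Theorem 4.2(b) to $W$, with $s=1$ and the direction $\hat W/\|\hat W\|$ (or zero). This gives $\mathbb E[\|\hat W\|^2\mid V]\le CRK\log n$. Thus
$$\mathbb E\|M\|^2\le\mathbb E\big[\|V\|^2\|\hat W\|^2\big]\le CbRK\log n.$$

### D.2 Lower Bounds

We use a Gaussian form of the van Trees argument [19]. Put $D=d_1d_2$ and $\bar d=\max(d_1,d_2)$. Draw $\Delta=\Theta-\Theta_0$ with independent $\mathcal N(0,\delta^2)$ entries, where
$$\delta^2=\min\Big\{\frac1{1280\,\bar d},\ \frac D{16T\mathcal J}\Big\}.$$

Given all $(Z_t,V_t)$ and the seed, the posterior of $\Theta$ is Gaussian. Its score, $\sum_tW_tV_t^\top-\Delta/\delta^2$, has conditional mean zero. If $\mathcal Y$ denotes the seed and all answers, then
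$$\mathbb E[\Delta\mid\mathcal Y]=\delta^2\,\mathbb E\Big[\sum_tW_tV_t^\top\Bigm|\mathcal Y\Big].$$

Let $\mathcal F_t$ be generated by $\Theta$, the seed and the answers on the first $t$ minibatches. Later minibatches are independent of $(\mathcal F_t,V_t,W_t)$, so
$$M_t:=\mathbb E[W_tV_t^\top\mid\mathcal F_t]=\mathbb E[W_tV_t^\top\mid\mathcal F_T].$$
The $M_t$ are martingale differences. By (5) and Jensen's inequality,
$$\mathbb E\big\|\mathbb E[\Delta\mid\mathcal Y]\big\|\le\delta^2\sqrt{T\mathcal J}\le\delta\sqrt D/4.$$

For an estimate $\hat\Delta$, put $\zeta=\|\Delta\|-\langle\hat\Delta/\|\hat\Delta\|,\Delta\rangle$, with $0/0=0$. Then $0\le\zeta\le2\|\Delta\|$ and $\zeta\le2\|\hat\Delta-\Delta\|$. Since $\mathbb E\|\Delta\|\ge\sqrt{2/\pi}\,\delta\sqrt D$, we have $\mathbb E\zeta\ge\delta\sqrt D/2$.

The standard Gaussian bound $\mathbb E\|\Delta\|_{\rm op}^2\le\delta^2((\sqrt{d_1}+\sqrt{d_2})^2+1)\le5\delta^2\bar d$ shows that $\Theta$ leaves the parameter set with probability at most $1/64$. By Cauchy–Schwarz, that event contributes at most $\delta\sqrt D/4$ to $\mathbb E\zeta$. Some admissible $\Theta$ therefore has $\mathbb E\|\hat\Delta-\Delta\|\ge\delta\sqrt D/8$. The minimax risk is at least
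$$\frac{\delta^2D}{64}\ge c\min\Big\{d_1\wedge d_2,\ \frac{D^2}{T\mathcal J}\Big\}.$$
Substituting (5) gives both lower bounds.

### D.3 Upper Bounds

Returning $\Theta_0$ attains the first term in each minimum.

**Weights.** At an admissible $X$, the minibatch gradient $G$ has mean $X-X_*$, and
$$\mathbb E\|G\|^2=\frac{mn+(n+b+1)\|X-X_*\|^2}{b}\le\frac{4mn}b.$$
With standard Gaussian $U_k$, values $\ell_k=\ell(X+\epsilon U_k)$ and their mean $\bar\ell$, the RLOO estimate is
$$\hat G=\frac1{\epsilon(K-1)}\sum_k(\ell_k-\bar\ell)U_k.$$
Its linear part is the sample covariance of the $U_k$ applied to $G$. This part has mean $G$ and second moment $(1+\frac{mn+1}{K-1})\|G\|^2$. The remainder is $\epsilon$ times a square-integrable term that is odd in $(U_k)_k$ and does not depend on $X$ or $X_*$. For small $\epsilon$, therefore, $\hat G$ is unbiased and $\mathbb E\|\hat G\|^2\le\Gamma:=Cm^2n^2/(Kb)$.

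Run SGD with step $1/t$, projecting onto the parameter set. The mean squared errors satisfy $E_{t+1}\le(1-2/t)E_t+\Gamma/t^2$. Induction gives $E_{T+1}\le\Gamma/T$.

If $b=1$, then $G$ has rank one, and almost surely $G_{il}=G_{i1}G_{1l}/G_{11}$. This is the cross identity [20]. Choose $k=\lfloor(K-2)/4\rfloor$ rows and $k$ columns uniformly at random. Central differences are exact, so $2(2k+1)\le K$ non-adaptive passes determine the selected block. Rescaling it by $mn/k^2$ gives an unbiased estimate with $\Gamma\le Cm^2n^2/K^2$, and the same recursion applies.

**Curvature.** Let $S=\frac1b\sum_ih_ih_i^\top$. The two single-row queries $(e_1\pm u)^\top$ reveal $u^\top Se_1$. Average $(u^\top Se_1)u-e_1$ over $\lfloor K/2\rfloor$ standard Gaussian vectors $u$ per minibatch, and over all minibatches. The result is unbiased for $\chi=a_1a$. Since $\mathbb E\|Se_1\|^2\le Cn/b$, its variance is at most $Cn^2/(TKb)$.

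On the image of the parameter set, the inverse map $a=\chi/\sqrt{\chi_1}$ is Lipschitz with a universal constant, because $\chi_1\ge\frac14$ and $\|\chi\|\le\frac94$. Returning the admissible vector whose image is nearest to the average proves the bound. $\square$
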